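\documentclass[11pt,draftcls,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}
\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{rem}{Remark}
\newcommand{\E}{\mathbb{E}}
\newcommand{\ep}{\varepsilon}
\newcommand{\esc}{\mathsf{e}}
\newcommand{\K}{\mathcal{K}}
\newcommand{\bi}{\mathbf{i}}
\newcommand{\Err}{\mathrm{Err}}

\begin{document}
\title{Critical Conformity and the Weak-Signal Error Exponent of Evolutionary Social Learning on Expanders}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In the graphical evolutionary game of Cao and Liu, each of $N$ agents has a fixed private belief and one binary decision. Decisions are revised by death-birth imitation, with a reward $u$ for agreeing with neighbors. We ask how much of the centralized error exponent this game retains. We consider locally convergent expanders of fixed degree $k\ge3$, conditionally i.i.d.\ signals with bounded log-likelihood ratios of order $\ep$, and $u=w\ep^2$, in the limit $N\to\infty$ followed by $\ep\to0$. We compute the ratio of the two exponents exactly, both for the eventual consensus and for consensus by a deadline that is superlinear and subexponential in $N$. With a deadline, the ratio is one if and only if three conditions hold: the selection strength is at least an explicit threshold, a local escape probability is constant across the network (as on random regular graphs), and $w$ equals a single critical value. Larger $w$ causes herding, and smaller $w$ makes exponentially long deadlocks too likely. No mean field approximation is used.
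\end{abstract}

\section{Introduction}

A network that detects a hidden state from $N$ private signals cannot have a better error exponent than a fusion center that sees them all. A basic question in social learning is how simple the agents can be while still matching this benchmark. Cao and Liu \cite{CL} proposed a very simple scheme, in which the only thing an agent stores, apart from her belief, is her current decision. They showed under mean field approximations that the resulting evolutionary game settles on the centralized decision for every conformity reward $u$. Their simulations show a gap, which they attribute to the randomness of the updates. The size of this gap, and the way $u$ should be chosen, were left open.

Two lines of work bear on these questions. The first concerns distributed detection. Quantizing each signal once generally lowers the error exponent \cite{Tsi}. Repeated binary messages can recover the centralized decision \cite{WD}, and Zhu and Chen \cite{ZC} attained the centralized exponent as $N\to\infty$ with one-bit messages. In these schemes, however, the agents keep updating internal statistics in addition to the bits they send.

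The second line concerns perturbations of the voter model. Rigorous results for homogeneous agents are available on lattices and tori \cite{CDP,CD}, and Chen \cite{Chen} proved Wright--Fisher limits for death-birth games on random regular graphs at selection strengths of order $1/N$. Agents with fixed individual preferences appear in the partisan voter model \cite{MGR}, recently studied on networks by pair approximation \cite{LST}. The closest work to ours is that of Borile, Maritan and Mu\~noz \cite{BMM}. By an approximate mean field analysis, they found that balanced preferences of size $\ep$ create a restoring force of order $\ep^2$, and they conjectured, with support from simulations, that this force shifts the coefficient of a nonlinear imitation term. The idea that disorder and conformity compete at second order is theirs. They did not consider detection.

In this work, we determine the error exponent of the game of \cite{CL} on regular expanders, for weak bounded signals and a conformity reward comparable to the signal variance. The limit $N\to\infty$ is taken first, with all parameters fixed. We find a critical conformity, given by coalescence probabilities, at which imitation exactly cancels the restoring force. On random regular graphs, at this value and with strong enough selection, one bit of working memory per agent yields the full centralized exponent in the weak-signal limit, within polynomial time. No other value of $u/\ep^2$ does so. To our knowledge, this is the first exact error exponent for the game. The proof combines voter model duality \cite{Lig} with perturbed test functions \cite{FK}, carried to second order in the random beliefs.

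\section{Problem Formulation}

The state $\theta\in\{0,1\}$ has a uniform prior. Given $\theta$, the agents $v\in V$, $|V|=N$, receive i.i.d.\ signals. Agent $v$ has belief $p_v=\Pr(\theta=0\mid s_v)$ and log-likelihood ratio $\ell_v=\log\frac{1-p_v}{p_v}$. We consider a family of signal laws, indexed by $\ep>0$ and not depending on $N$, such that
\begin{equation}\label{signals}
|\ell_v|\le B\ep,\qquad \E_0\ell_v^2=\ep^2 ,
\end{equation}
where $B$ is fixed and $\E_\theta$ denotes expectation given $\theta$.

\subsection{The Centralized Detector}

The centralized detector uses the sign of $\sum_v\ell_v$. Since $\E_0e^{\ell_v}=1$, Taylor expansion gives, for bounded $s$,
\begin{equation}\label{cgf}
\E_0\ell_v=-\tfrac12\ep^2+O(\ep^3),\qquad
\log\E_0e^{s\ell_v}=\tfrac12\ep^2(s^2-s)+O(\ep^3).
\end{equation}
By Chernoff's theorem \cite{DZ}, its error probability is $e^{-N\mathcal C_\ep+o(N)}$, where $\mathcal C_\ep=-\min_{s\in[0,1]}\log\E_0e^{s\ell_v}=\ep^2/8+O(\ep^3)$. We say that an error probability $\Err$ has \emph{efficiency} $\eta$ if
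\[
\lim_{\ep\to0}\limsup_{N\to\infty}\Big|\frac{-\log\Err}{N\mathcal C_\ep}-\eta\Big|=0 .
\]
Thus $\eta$ is the fraction of the signals that a fusion center would need to achieve the same exponent.

\subsection{The Graphical Evolutionary Game}

The agents occupy a connected $k$-regular graph. Let $d_v\in\{0,1\}$ be the decision of $v$, and let $y_v$ be the fraction of her neighbors with decision $1$. The initial decisions are independent fair coin flips. Each agent revises at rate one, so a unit of time corresponds to $N$ time slots of \cite{CL}. Following the fitness formulas and the update rule of \cite{CL}, a revising agent computes
\[
\pi_0=1-\alpha+\alpha k\big[-\log(1-p_v)+u(1-y_v)\big],\qquad
\pi_1=1-\alpha+\alpha k\big[-\log p_v+uy_v\big]
\]
and adopts decision $1$ with probability
\begin{equation}\label{rule}
R_v=\frac{y_v\pi_1}{y_v\pi_1+(1-y_v)\pi_0}.
\end{equation}
We fix the selection strength $\alpha\in(0,1]$, which need not be small, and a number $w\ge0$, and we put
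\[
u=w\ep^2,\qquad \beta=\frac{\alpha k}{1-\alpha+\alpha k\log2}.
\]
The game reaches a consensus at an almost surely finite time $\tau$. Let $\Err_\infty$ be the probability that this consensus is wrong. Let $\Err_{\rm d}$ be the probability that at least one agent is wrong at a deadline $t_N$, where
\begin{equation}\label{deadline}
t_N/N\to\infty,\qquad \log t_N=o(N).
\end{equation}
Both probabilities include the randomness of the signals. A deadline $o(N)$ cannot give a positive exponent, since a given agent starts wrong and has not revised by time $t$ with probability $e^{-t}/2$.

\subsection{The Network}

Fix $k\ge3$ and $g\in(0,1)$, and let $P$ be the transition matrix of simple random walk on the graph. We assume:
\begin{itemize}
\item \texttt{A1} The second largest eigenvalue of $P$ is at most $1-g$.
\item \texttt{A2} As $N\to\infty$, the graph seen from a uniform vertex converges locally to a random rooted graph $(G,o)$ \cite{BS}.
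\end{itemize}
Assumption \texttt{A2} always holds along a subsequence. Random $k$-regular graphs satisfy both assumptions with high probability \cite{Fri}, and then $G$ is the $k$-regular tree.

Consider rate-one random walks that move independently until they meet and together afterwards. For a pair or triple $\bi$ of vertices, let $\esc_T(\bi)$ be the probability that the walks started from $\bi$ are all distinct at time $T$, and let $\esc=\lim_{T\to\infty}\esc_T$. On $G$, let $i,j,l$ be independent uniform neighbors of $o$, and let $(A_t,A_t')$ be coalescing walks started from two further independent uniform neighbors. Define the escape probability $\varrho(o)=\E[\esc(i,j)\mid G,o]$ and the constants
\begin{equation}\label{constants}
\rho=\E\varrho(o),\quad \gamma=\frac{\E\varrho(o)^2}{\rho^2},\quad
\rho_3=\E\,\esc(i,j,l),\quad
\omega=\E\int_0^\infty \mathbf 1\{A_t=o\ne A_t'\}\,\esc(i,j,A_t')\,dt .
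\end{equation}

These constants are well behaved. Let $H_t=e^{-t(I-P)}$. By \texttt{A1}, $H_t(i,j)\le1/N+e^{-gt}$, so $H_t(i,j)\le e^{-gt}$ on $G$. Hence $G$ is infinite and $0\le\omega\le1/g$. Two independent walks that meet stay in place for one more time unit with probability $e^{-2}$, so
\begin{equation}\label{meet}
\Pr(\text{walks from $i$ and $j$ meet during }[t_1,t_2])\le e^2\int_{t_1}^{t_2+1}H_{2t}(i,j)\,dt .
\end{equation}
On $G$, the probability of ever meeting therefore tends to zero uniformly as the distance grows. Three walks at distinct vertices can be steered far apart one at a time without colliding, so $\rho\ge\rho_3>0$. Also $\gamma\ge1$, with equality exactly when $\varrho(o)$ is almost surely constant.

The \emph{critical conformity} $w^*$ and the \emph{excess conformity} $\kappa$ are
\begin{equation}\label{critical}
w^*=\beta\Big(\frac12+\frac{\omega}{\rho_3}\Big),\qquad
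\kappa=\frac{2\rho_3}{\beta\rho}\,(w-w^*).
\end{equation}

\section{Drift and Error Exponent Analysis}

In this section, we derive the effective drift of the game, use it to estimate hitting probabilities, and then average over the signals. The two states play symmetric roles, and $\E_1\ell_v^2=\ep^2+O(\ep^3)$. As we use the second moment only to this accuracy, we may assume $\theta=0$. Put
\[
M=\sum_vd_v,\quad X=\frac MN,\quad \chi=X(1-X),\quad n=N\ep^2,\quad T=\log^2\frac1\ep,\quad\delta=\ep^3 .
\]
Thus $X$ is the fraction of wrong agents, and $e^{-gT}$ is smaller than any power of $\ep$. All estimates are for small $\ep$ and $N\ge N_0(\ep)$. From now on, $o(1)$ denotes a quantity that vanishes, uniformly in the decisions, when $N\to\infty$ and then $\ep\to0$. Constants $c,C$ do not depend on $N$ or $\ep$.

\subsection{The Game as a Perturbed Voter Model}

Let $h_v=\beta\ell_v$ and $q_v=y_v(1-y_v)$. Divide both fitnesses by $1-\alpha+\alpha k\log2$. The numerator of $R_v-y_v=q_v(\pi_1-\pi_0)/(y_v\pi_1+(1-y_v)\pi_0)$ then becomes $q_v[h_v+\beta u(2y_v-1)]$, and the denominator becomes $1+h_v(y_v-\frac12)+O(\ep^2)$. Hence
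\begin{equation}\label{expand}
R_v-y_v=h_vq_v+\big(\tfrac12h_v^2-\beta u\big)q_v(1-2y_v)+O(\ep^3q_v).
\end{equation}
By concavity, $\sum_vq_v\le N\chi$. Let $\partial_vf$ be the value of $f$ at $d_v=1$ minus its value at $d_v=0$. The generator of the game is
\[
L=L_0+\sum_v(R_v-y_v)\partial_v,\qquad L_0=\sum_v(y_v-d_v)\partial_v ,
\]
where $L_0$ generates the voter model. Put $S_t=e^{tL_0}$ and $\K f=\int_0^{2T}S_tf\,dt$, so that $L_0\K f=S_{2T}f-f$.

Define $D_{ij}=\frac12(d_i-d_j)^2$ and $D_{ijl}=D_{ij}(1-2d_l)$. Averaging these over independent uniform neighbors of $v$ gives $q_v$ and $q_v(1-2y_v)$, respectively. For a real array $\nu$ on $V^m$, $m\in\{2,3\}$, write
\[
D_\nu=\sum_{\bi}\nu(\bi)D_\bi,\qquad
\|\nu\|=\max_{r\le m}\max_{v}\sum_{\bi:\,i_r=v}|\nu(\bi)|,\qquad
\langle\nu\rangle=\frac1N\sum_\bi\nu(\bi)\esc_T(\bi).
\]

\begin{lem}\label{voter}
(i) $\K D_\nu$ vanishes at $d=0$, and $|\partial_v\K D_\nu|\le6T\|\nu\|$.

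(ii) $S_{2T}D_\nu=N\langle\nu\rangle\chi(1-2X)^{m-2}+O(N\|\nu\|e^{-gT})$.

(iii) There is $\mu\in\mathbb R^V$ with $\|\mu\|_\infty\le3\|\nu\|$ and $\sum_v|\mu_v-\langle\nu\rangle|\le CN\|\nu\|e^{-gT}$ such that
\[
S_{2T}D_\nu=\mu\cdot d+O\big(\|\nu\|M(X+e^{-gT})\big).
\]
\end{lem}

\begin{proof}
By duality \cite[Ch.~V]{Lig}, $S_tD_\bi=\E D_{\mathbf A_t}$, where $\mathbf A_t$ is the system of coalescing walks started from $\bi$. So $S_tD_\nu=D_{\nu_t}$, where $\nu_t$ is the image of $\nu$ under these walks. Each coordinate is a simple random walk and $H_t$ is doubly stochastic, so $\|\nu_t\|\le\|\nu\|$. Since $|\partial_vD_\bi|\le\mathbf 1\{v\in\bi\}$, part (i) follows.

(ii) By \eqref{meet}, a merger occurs during $(T,2T]$ with probability $O(e^{-gT})$. Up to this error, the particles present at time $T$ may move independently afterwards. Given $\mathbf A_T$, the decisions they read at time $2T$ are then independent bits with means $H_Td(A_T^r)$. Replacing these means by $X$ changes the total by at most
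\[
m\|\nu\|\sum_v|H_Td(v)-X|\le mN\|\nu\|e^{-gT}.
\]
For independent bits of mean $X$, the expectation of $D_\bi$ is $\chi(1-2X)^{m-2}$ if the entries of $\bi$ are distinct, and it is zero otherwise.

(iii) Let $\mathbf 1_v$ be the configuration whose only $1$ is at $v$, and put $\mu_v=S_{2T}D_\nu(\mathbf 1_v)$. The bounded difference $D_\bi(d)-\sum_vD_\bi(\mathbf 1_v)d_v$ vanishes unless $d$ equals $1$ at two distinct vertices of $\bi$. Two walks are independent until they meet, so
\[
|S_{2T}D_\nu-\mu\cdot d|\le C\sum_\bi|\nu(\bi)|\sum_{r<r'}H_{2T}d(i_r)H_{2T}d(i_{r'})
\le C\|\nu\|\,\|H_{2T}d\|_2^2 ,
\]
and $\|H_{2T}d\|_2^2\le M(X+e^{-gT})$. Next, the vector $(D_\bi(\mathbf 1_v))_v$ has the form $\sum_rc_r\mathbf 1_{i_r}$, where the $c_r\in[-\frac12,\frac12]$ depend only on which entries of $\bi$ coincide. Their sum is one if the entries are distinct and zero otherwise. In the dual formula for $\mu$, replace the coefficients at time $2T$ by those at time $T$. This changes $\mu$ by $O(N\|\nu\|e^{-gT})$ in $\ell^1$. The resulting vector is $H_T\mu'$, where $\|\mu'\|_\infty\le3\|\nu\|$ and $\mu'$ has average $\langle\nu\rangle$. Assumption \texttt{A1} completes the proof.
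\end{proof}

\subsection{The Effective Drift}

We apply Lemma \ref{voter} to four functions:
\begin{align*}
f_0&=\sum_{v,i}P(v,i)D_{vi}, & f_1&=\sum_vh_vq_v,\\
f_2&=\sum_v\big(\tfrac12h_v^2-\beta u\big)q_v(1-2y_v), & f_3&=\sum_vh_vq_v\,\partial_v\K f_1 .
\end{align*}
The first three have the form $f_r=D_{\nu_r}$ with $\|\nu_0\|=1$, $\|\nu_1\|\le C\ep$ and $\|\nu_2\|\le C\ep^2$. For $f_3$, start coalescing walks at two independent uniform neighbors of $v'$, and put
\[
\Gamma_{v'}(v,l)=\mathbf 1\{v\ne l\}\int_0^{2T}\Pr(A_t=v,A_t'=l)\,dt .
\]
This is symmetric in $v,l$, and its sum over any two of $v',v,l$ is at most $2T$. Since $\partial_vD_{vl}=\frac12(1-2d_l)$ for $l\ne v$, we have $\partial_v\K f_1=\sum_{v',l}h_{v'}\Gamma_{v'}(v,l)(1-2d_l)$. Thus $f_3=D_{\nu_3}$ with
\[
\nu_3(i,j,l)=\sum_{v,v'}h_vh_{v'}P(v,i)P(v,j)\Gamma_{v'}(v,l),\qquad\|\nu_3\|\le C\ep^2T .
\]

We now evaluate the averages $\langle\nu_r\rangle$. Let $\varrho_T(v)=\sum_{i,j}P(v,i)P(v,j)\esc_T(i,j)$. Quantities with a finite time horizon pass to the local limit by \texttt{A2}, and then converge as $T\to\infty$ by dominated convergence. Two walks started at the ends of a uniform edge are, after their first jump, at two independent uniform neighbors of a uniform vertex. Hence $\langle\nu_0\rangle=\rho+o(1)$. Next,
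\begin{equation}\label{z}
\langle\nu_1\rangle=-\tfrac12\beta\rho\ep^2z,\qquad\text{where}\quad z=-\frac{2}{\rho n}\sum_v\varrho_T(v)\ell_v .
\end{equation}
The statistic $z$ is the evidence for the true state as the game weighs it, and its mean is $1+o(1)$. Finally, $N\langle\nu_3\rangle=\sum_{v,v'}h_vh_{v'}W(v,v')$, where
\[
W(v,v')=\sum_{i,j,l}P(v,i)P(v,j)\Gamma_{v'}(v,l)\esc_T(i,j,l).
\]
The row and column sums of $W$ are at most $2T$, and $N^{-1}\operatorname{tr}W=\omega+o(1)$. By \eqref{cgf}, the off-diagonal terms contribute $O(\ep^4T)$ to the mean of $\langle\nu_3\rangle$. Therefore
\[
\E_0\big[\langle\nu_2\rangle+\langle\nu_3\rangle\big]
=\ep^2\big(\tfrac12\beta^2\rho_3-\beta w\rho_3+\beta^2\omega+o(1)\big)
=-\ep^2\big(\tfrac12\beta^2\rho\kappa+o(1)\big).
\]
Changing one signal changes $\langle\nu_2\rangle+\langle\nu_3\rangle$ by at most $C\ep^2T/N$. By McDiarmid's inequality \cite{McD},
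\begin{equation}\label{conc}
\Pr\big(\langle\nu_2\rangle+\langle\nu_3\rangle\text{ differs from its mean by more than }\ep^{5/2}\big)\le2e^{-cN\ep/T^2}.
\end{equation}
Call the signals \emph{good} if the event in \eqref{conc} does not occur and $|z-1|\le2$. Until the end of Section III-C, we condition on good signals, and all estimates are uniform over them.

Define the corrected count
\[
Y_0=M+\K(f_1+f_2+f_3).
\]
By Lemma \ref{voter}(i), $Y_0(0)=0$ and $\partial_vY_0=1+O(\ep T)$. Since $L_0M=0$, equation \eqref{expand} gives
\begin{align*}
LM&=f_1+f_2+O(\ep^3N\chi),\\
L\K f_1&=S_{2T}f_1-f_1+f_3+O(\ep^3TN\chi),\\
L\K(f_2+f_3)&=S_{2T}(f_2+f_3)-f_2-f_3+O(\ep^3T^2N\chi).
\end{align*}
Adding these, we obtain in every configuration
\begin{equation}\label{exact}
LY_0=S_{2T}(f_1+f_2+f_3)+O(\ep^3T^2N\chi).
\end{equation}
When $\delta<X<1-\delta$, Lemma \ref{voter}(ii) turns this into
\begin{equation}\label{drift}
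LY_0=n\rho\chi\,[\,b(X)+o(1)\,],\qquad b(x)=\frac\beta2\big[-z+\beta\kappa(2x-1)\big].
\end{equation}
The next lemma incorporates the noise.

\begin{lem}\label{scale}
Let $a$ be an affine function whose coefficients are bounded by a constant, and let $F$ satisfy $F'>0$ and $F''=-naF'$. Put $Y=Y_0-\ep^2a(X)\K f_0$. Then $|Y/N-X|\le C\ep T$. When $\delta<X<1-\delta$,
\[
L\big[F(Y/N)\big]=\ep^2\rho\chi\,F'(Y/N)\,\big[\,b(X)-a(X)+o(1)\,\big].
\]
\end{lem}

\begin{proof}
Lemma \ref{voter}(i) gives $|\K f_0|\le CTN$, the bound on $|Y/N-X|$, and $\partial_vY=1+O(\ep T)$. Counting the edges between opposite decisions,
\[
f_0=\sum_{v:d_v=0}y_v=\sum_{v:d_v=1}(1-y_v)\le2N\chi .
\]
By \eqref{expand}, upward and downward flips therefore each have total rate
\begin{equation}\label{rates}
(1+O(\ep))f_0 .
\end{equation}
Lemma \ref{voter} gives $L\K f_0=N\chi(\rho+o(1))-f_0$, and \eqref{expand} gives $LX=O(\ep\chi)$. In the product rule for $L[a(X)\K f_0]$, the term containing $LX$ is $O(\ep TN\chi)$, and the term containing both increments is $O(T\chi)$. Both are $N\chi\cdot o(1)$. With \eqref{drift}, this yields
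\[
LY=n\rho\chi\,[\,b(X)-a(X)+o(1)\,]+\ep^2a(X)f_0 .
\]
A flip changes $Y$ by $\Delta=\pm1+O(\ep T)$. Along such a step $F'$ changes by a factor $1+O(\ep^2)$. By Taylor's formula, $F(Y/N)$ changes by
\[
N^{-1}F'(Y/N)\big[\Delta-\tfrac12\ep^2(a(X)+o(1))\big].
\]
Sum this over all flips with their rates. By \eqref{rates}, the second term contributes $-\ep^2a(X)f_0+n\chi\cdot o(1)$ inside the bracket, which cancels the last term of $LY$.
\end{proof}

\subsection{Hitting Probabilities and Hitting Times}

Define
\[
\Phi(x)=\int_{1/2}^xb(x')\,dx',\qquad J(x)=\min_{[0,1/2]}\Phi-\min_{[0,x]}\Phi\quad(\tfrac12\le x\le1).
\]

\begin{lem}\label{hit}
Suppose $|X_0-\frac12|\le\sqrt\ep$. Uniformly in $x\in[\frac12,1]$, the probability that $X$ ever enters $[x,1]$ is at most $e^{-n[J(x)+o(1)]}$. For $x=1$, it equals $e^{-n[J(1)+o(1)]}$.
\end{lem}

\begin{proof}
By \eqref{rates}, each flip goes in either given direction with probability at least $1/3$. So from $X\le\delta$ the game moves straight to $X=0$ with probability at least $3^{-\delta N}=e^{-n\cdot o(1)}$. The same holds for moving from $X\ge1-\delta$ to $X=1$.

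Fix $\xi\in(0,1)$, and let $\zeta=2\sqrt\ep$ and $x_1=\min(x,1-\delta)$. Apply Lemma \ref{scale} with $a=b+\xi$ and
\[
F(x')=\int_{-\zeta}^{x'}e^{-n[\Phi(s)+\xi s]}\,ds .
\]
Then $F(Y/N)$ is a nonnegative supermartingale until $X$ leaves $(\delta,x_1)$. From any state with $\delta<X\le\frac12+\sqrt\ep$, the probability of reaching $[x_1,1]$ before $[0,\delta]$ is thus at most
\[
Q=\frac{F(\frac12+\zeta)}{F(x-\zeta)}=e^{-n[J(x)+O(\xi)+o(1)]},
\]
where the last step is Laplace's method. Let $Q'$ be the largest probability of ever reaching $[x_1,1]$ from a state with $X\le\delta$. Such a path must first leave $[0,\delta]$, so $Q'\le(1-3^{-\delta N})(Q+Q')$. Hence $Q'\le3^{\delta N}Q$. The probability in the lemma is at most $Q+Q'$, and $\xi$ is arbitrary. This proves the upper bound.

For the lower bound, take $a=b-\xi$ and $F(x')=\int_\zeta^{x'}e^{-n[\Phi(s)-\xi s]}ds$. Now $F(Y/N)$ is a submartingale until $X$ leaves $(\delta,1-\delta)$, and it is nonpositive if $X$ leaves at the bottom. So $X$ leaves at the top with probability at least
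\[
F(\tfrac12-\zeta)/F(1+\zeta)=e^{-n[J(1)+O(\xi)+o(1)]}.
\]
Multiply by $3^{-\delta N}$ and let $\xi\to0$.
\end{proof}

The time to a full consensus needs a further argument. Formula \eqref{drift} can fail near $X=0$, because the last wrong agents may sit in rare regions whose signals are misleading. We show that expansion prevents such regions from holding out.

\begin{lem}\label{time}
For each $\xi\in(0,\frac12)$ there is $c>0$ with the following properties.

(i) If $x\le1-\xi$ and $b\le-\xi$ on $[0,x]$, then from any initial state
\[
\Pr(0<X_s<x\text{ for all }s\le t)\le6Ne^{-c\ep^2t}.
\]

(ii) If $b(0)\ge\xi$ and $X_0\ge\frac14$, then $\Pr(X_t=0)\le Nte^{-cn}$.
\end{lem}

\begin{proof}
(i) Let $\mu$ be the sum of the vectors that Lemma \ref{voter}(iii) assigns to $\nu_1,\nu_2,\nu_3$. Put
\[
\bar\mu=\langle\nu_1\rangle+\langle\nu_2\rangle+\langle\nu_3\rangle=\ep^2\rho\,(b(0)+o(1)),\qquad\mu^+_v=(\mu_v-\bar\mu)_+ .
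\]
The $\ell^\infty$ and $\ell^1$ bounds in that lemma give $\|\mu^+\|_2^2\le Ne^{-gT}$. Use \eqref{exact} and Lemma \ref{voter}(iii) for $X\le\delta$, and \eqref{drift} for $\delta<X<x$. In both cases,
\begin{equation}\label{sparse}
LY_0\le\mu^+\cdot d-c\ep^2M .
\end{equation}

We remove the term $\mu^+\cdot d$ by giving extra weight to the exceptional vertices. By \eqref{expand}, $R_v\le(1+C_1\ep)y_v$ for a constant $C_1$. Put $\vartheta=(1+C_1\ep)/(1-\ep)$, and define an increasing sequence of vectors by
\[
\varphi^{(0)}=0,\qquad\varphi^{(j+1)}=\big(\vartheta P\varphi^{(j)}+2\mu^+-\ep^3\big)_+ .
\]
We claim that $\|\varphi^{(j)}\|_2\le8\|\mu^+\|_2/g$ for all $j$. Assume this for $j$, and write $\psi=\varphi^{(j+1)}$. By Chebyshev's inequality, $\psi$ is supported on at most $C\ep^{-6}Ne^{-gT}\le gN/2$ vertices. By \texttt{A1} and the Cauchy--Schwarz inequality,
\[
\psi\cdot P\psi\le(1-g)\|\psi\|_2^2+N^{-1}\|\psi\|_1^2\le(1-g/2)\|\psi\|_2^2 .
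\]
Since the sequence increases, $\psi\le\vartheta P\psi+2\mu^+$. Take the inner product with $\psi$ and use $\vartheta(1-g/2)\le1-g/4$. This proves the claim.

The limit $\varphi$ of the sequence satisfies $\varphi\ge\vartheta P\varphi+2\mu^+-\ep^3$. Therefore
\[
L(\varphi\cdot d)\le\big((1+C_1\ep)P\varphi-\varphi\big)\cdot d\le-\ep\,\varphi\cdot d-\mu^+\cdot d+\ep^3M .
\]
Let $Z=Y_0+\varphi\cdot d$. Then $M/2\le Z\le3N$. Adding \eqref{sparse} gives $LZ\le-c\ep^2Z$ for $X<x$, with a smaller $c$. So $e^{c\ep^2t}Z$ is a supermartingale until $X$ leaves $(0,x)$. Before that time $Z\ge\frac12$, and the bound follows.

(ii) Choose $\xi_1\in(0,\frac1{12})$, depending only on $\xi$ and the model, with $b\ge2\xi_1$ on $[0,3\xi_1]$. By Lemma \ref{scale} with $a=\xi_1$, the process $e^{-\xi_1\ep^2Y}$ is a supermartingale while $\xi_1<X<3\xi_1$. From the level $M=\lfloor2\xi_1N\rfloor$, the game therefore leaves this interval at the bottom with probability at most $e^{-\xi_1^2n/2}$. To reach $X=0$ by time $t$, it must do so after one of its visits to that level before time $t$. The expected number of such visits is at most $Nt$.
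\end{proof}

\subsection{The Error Exponent}

Write $\kappa_-=\max(-\kappa,0)$, and define
\begin{equation}\label{eta}
\eta(\beta,\kappa)=\begin{cases}
\displaystyle\max_{0\le\sigma\le\beta}\big[2\sigma-(1+\kappa)\sigma^2\big],&\kappa\ge0,\\[2mm]
\min\big\{1-(1-\beta)_+^2-\kappa\beta^2,\ 1-(1-2\beta)_+^2\big\},&\kappa<0 .
\end{cases}
\end{equation}
In particular, $\eta(\beta,\kappa)=1/(1+\kappa)$ when $\kappa\ge0$ and $\beta\ge1/(1+\kappa)$. We can now state the main result.

\begin{thm}\label{main}
Let the networks satisfy \texttt{A1} and \texttt{A2} with $k\ge3$, and let the signals satisfy \eqref{signals}. Fix $\alpha\in(0,1]$ and $w\ge0$, and run the game \eqref{rule} with $u=w\ep^2$ from independent fair initial decisions.

(i) The error probability $\Err_\infty$ of the eventual consensus has efficiency
\[
\eta_\infty=\gamma^{-1}\,\eta(\gamma\beta,\kappa/\gamma).
\]

(ii) For any deadline satisfying \eqref{deadline}, $\Err_{\rm d}$ has efficiency
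\[
\eta_{\rm d}=\min\big\{\eta_\infty,\ \gamma^{-1}(1-\beta\kappa_-)_+^2\big\}.
\]
In particular, $\eta_{\rm d}=1$ if and only if
\[
\gamma=1,\qquad w=w^*,\qquad\alpha\ge\frac1{1+k(1-\log2)} .
\]

(iii) For each sufficiently small $\ep$, the following holds with probability tending to one as $N\to\infty$. If $\beta\kappa>-1$, then $\tau\le C\ep^{-2}\log N$. If $\beta\kappa<-1$, then $\tau\ge e^{c\ep^2N}$.
\end{thm}

\begin{proof}
(i) We first find the large deviations of $z$. By \eqref{z} and \texttt{A2},
\[
\lim_{N\to\infty}\frac1n\log\E_0e^{snz}=\ep^{-2}\,\E\log\E_0\big[e^{-2s\varrho_T(o)\ell/\rho}\,\big|\,G,o\big],
\]
where $\ell$ is one log-likelihood ratio, independent of $(G,o)$. This limit is finite and differentiable in $s$. By the G\"artner--Ellis theorem \cite[Thm.~2.3.6]{DZ}, $z$ obeys a large deviation principle at speed $n$, whose rate function is the Legendre transform of the limit. By \eqref{cgf}, the limit tends to $s+2\gamma s^2$ as $\ep\to0$. By convexity, the transforms converge locally uniformly to $(z-1)^2/(8\gamma)$. So for every fixed nondegenerate interval $U$, bounded or not,
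\begin{equation}\label{ldp}
\Pr(z\in U)=\exp\Big(-\frac n8\Big[\inf_{z'\in U}\frac{(z'-1)^2}{\gamma}+o(1)\Big]\Big).
\end{equation}
We measure exponents in units of $n/8=N\mathcal C_\ep(1+o(1))$. The event $|z-1|>2$ has exponent $4/\gamma+o(1)$. The event in \eqref{conc}, and the event $|X_0-\frac12|>\sqrt\ep$ of probability at most $2e^{-2N\ep}$, have exponents that tend to infinity as $\ep\to0$. All three are negligible below, where the exponents are at most $1/\gamma$.

With $\sigma=\beta(1-2x)$ we have $8\Phi(x)=2z\sigma+\kappa\sigma^2$. By Lemma \ref{hit}, given good signals the wrong consensus has exponent $I(z)+o(1)$, where
\[
I(z)=8J(1)=\min_{0\le\sigma\le\beta}(2z\sigma+\kappa\sigma^2)-\min_{|\sigma|\le\beta}(2z\sigma+\kappa\sigma^2).
\]
The function $I$ is Lipschitz, nonnegative, and zero for $z\le0$. Partition $[-1,3]$ into short intervals and apply \eqref{ldp}. This gives
\[
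\eta_\infty=\min_z\big[(z-1)^2/\gamma+I(z)\big]\le1/\gamma .
\]
Substituting $\sigma'=\gamma\sigma$ shows that $\gamma I$ is the function $I$ with parameters $(\gamma\beta,\kappa/\gamma)$. It remains to compute the minimum when $\gamma=1$.

If $\kappa\ge0$, then $I(z)=\max_{0\le\sigma\le\beta}(2z\sigma-\kappa\sigma^2)$ for all $z$. The expression $(z-1)^2+2z\sigma-\kappa\sigma^2$ is convex in $z$ and concave in $\sigma$, so we may minimize over $z$ first. This gives the first line of \eqref{eta}. If $\kappa<0$, the minima defining $I$ are attained at endpoints, so $I(z)=\min\{2\beta z-\kappa\beta^2,\,4\beta z\}$ for $z\ge0$. The identity $\min_{z\ge0}[(z-1)^2+2\sigma z]=1-(1-\sigma)_+^2$ gives the second line.

(ii) Put $z_0=\beta\kappa_-$ and fix a small $\xi>0$. We first bound $\Err_{\rm d}$ from above. The event $z\le z_0+\xi$ has exponent $(1-z_0-\xi)_+^2/\gamma+o(1)$. If $z>z_0+\xi$, then $b(0)$ and $b(\frac12)$ are both at most $-\xi_1$, where $\xi_1=\beta\xi/2$. Let $x$ be the largest point of $[\frac12,1-\xi_1]$ such that $b\le-\xi_1$ on $[0,x]$. As $b$ is affine, either $x=1-\xi_1$ or $b\ge-\xi_1$ on $[x,1]$. In both cases $J(x)\ge J(1)-O(\xi)$.

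If $X_{t_N}\ne0$, then $X$ has either entered $[x,1]$ or stayed in $(0,x)$ until time $t_N$. By Lemma \ref{hit}, the first event has exponent at least $I(z)-O(\xi)+o(1)$. By Lemma \ref{time}(i) and $t_N/N\to\infty$, the second has probability smaller than any exponential in $N$. Averaging over $z$ and letting $\xi\to0$ shows that the exponent of $\Err_{\rm d}$ is at least $\eta_{\rm d}+o(1)$.

Conversely, $\Err_{\rm d}\ge\Err_\infty$, because a correct consensus is absorbing. This settles the case $\kappa\ge0$. If $\kappa<0$ and $z\le z_0-\xi$, then $b(0)\ge\xi_1$. By Lemma \ref{time}(ii) and $\log t_N=o(N)$, the deadline is then missed with probability tending to one, given good signals. By \eqref{ldp}, this event has exponent $(1-z_0+\xi)_+^2/\gamma+o(1)$. Letting $\xi\to0$ proves the formula.

Now $\eta_{\rm d}=1$ forces $\gamma=1$ and $\kappa\ge0$. By \eqref{eta}, it then holds exactly when $\kappa=0$ and $\beta\ge1$. The last inequality is the stated condition on $\alpha$.

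(iii) With probability tending to one, the signals are good, $|X_0-\frac12|\le\sqrt\ep$ and $z=1+o(1)$. If $\beta\kappa>-1$, then $b\le-\xi$ on $[0,\frac12+\xi]$ for some fixed $\xi\in(0,\frac14)$, and so $J(\frac12+\xi)\ge\xi^2$. Lemmas \ref{hit} and \ref{time}(i) give the upper bound on $\tau$. If $\beta\kappa<-1$, then $b(0)$ is bounded below by a positive constant, and Lemma \ref{time}(ii) excludes a correct consensus before time $e^{cn/2}$. A wrong consensus has vanishing probability by (i), since $\eta_\infty>0$.
\end{proof}

\begin{rem}
The mean field dynamics of \cite{CL} keep only first order terms in the fitness perturbation. They therefore miss $w^*$, whose two terms are both of second order. The term $\beta/2$ comes from the curvature of the rule \eqref{rule}. The term $\beta\omega/\rho_3$ is an effect of sparsity: an agent's bias spreads to her neighbors and later returns to her. For $w>w^*$, early random majorities are amplified, and $\eta_\infty$ decays like $1/w$ as $w\to\infty$. For $w<w^*$, signals with $0<z<\beta\kappa_-$ point to the correct state but lead to a deadlock.
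\end{rem}

\begin{rem}
The agents need not know $\ep$. Theorem \ref{main} remains true if agent $v$ uses her own reward $u_v=w\ell_v^2$ in \eqref{rule}. Only $f_2$ changes, and the bound on $\|\nu_2\|$, the mean of $\langle\nu_2\rangle$ and the estimate \eqref{conc} are unaffected. Under this rule, the more confident agents give more weight to conformity.
\end{rem}

\begin{rem}
Regularity and expansion do not imply $\gamma=1$. Take cubic expanders that converge locally to the tree. Independently with probability $\frac12$, cut each edge and attach its ends to the two degree-two vertices of a new copy of $K_4$ minus an edge. The result is again a cubic expander. Vertices with a large tree neighborhood have $\varrho$ close to the tree value $\frac12$. At an inner vertex of a gadget, the three pairs of distinct neighbors meet with probabilities at least $\frac13,\frac13,\frac29$, so $\varrho\le\frac23\cdot\frac{19}{27}<\frac12$. Hence $\gamma>1$, and no choice of $\alpha$ and $w$ gives efficiency one.
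\end{rem}

\section{Numerical Results}

In this section, we evaluate Theorem \ref{main} for random regular networks. The numbers below come from the formulas, not from simulation. On the $k$-regular tree, two walks at distance $j$ meet with probability $(k-1)^{-j}$. A walk started next to $o$ spends an expected time $1/(k-2)$ at $o$. Hence $\gamma=1$, $\rho=(k-2)/(k-1)$, and
\[
1-\frac3{(k-1)^2}\le\frac{\rho_3}{(1-1/k)(1-2/k)}\le1,\qquad0\le\omega\le\frac1{k-2}.
\]
For large $k$, this gives $w^*=\beta(\frac12+O(1/k))$ and $\kappa=(1+O(1/k))(w/w^*-1)$. When $\beta\ge1$, a conformity reward $w\ge w^*$ thus retains roughly the fraction $w^*/w$ of the signals.

Take $k=20$, the degree simulated in \cite{CL}. Then $0.5\le w^*/\beta\le0.566$ and $\kappa=c_{20}(w/w^*-1)$ with $0.894\le c_{20}\le1.02$. The threshold for $\alpha$ is about $0.1401$. The table gives the efficiencies for the value $\alpha=0.05$ used in \cite{CL} and for $\alpha=0.15$. The intervals reflect the bounds on $c_{20}$.

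\begin{center}
\begin{tabular}{c|cc|cc}
 & \multicolumn{2}{c|}{$\alpha=0.05$ ($\beta\approx0.609$)} & \multicolumn{2}{c}{$\alpha=0.15$ ($\beta\approx1.024$)}\\
$w$ & $\eta_\infty$ & $\eta_{\rm d}$ & $\eta_\infty$ & $\eta_{\rm d}$\\ \hline
$0$ & $1$ & $[0.14,0.21]$ & $1$ & $[0,0.01]$\\
$w^*$ & $\approx0.847$ & $\approx0.847$ & $1$ & $1$\\
$2w^*$ & $[0.49,0.53]$ & $[0.49,0.53]$ & $[0.49,0.53]$ & $[0.49,0.53]$\\
$10w^*$ & $[0.09,0.12]$ & $[0.09,0.12]$ & $[0.09,0.12]$ & $[0.09,0.12]$
\end{tabular}
\end{center}

Without conformity, both choices of $\alpha$ reach the centralized exponent if the network may wait indefinitely. Most of this accuracy is lost under a deadline.

\section{Conclusion}

We have computed the weak-signal error exponent of the Cao--Liu game on regular expanders, with and without a deadline, for bounded log-likelihood ratios and conformity of the order of the signal variance. Under a deadline, the game matches the centralized exponent only at the critical conformity, with strong enough selection, and on networks whose local escape probability is constant. The exact exponent at a fixed signal strength, conformity much larger than $\ep^2$, and networks without expansion are not covered by our analysis.

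\end{document}
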